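\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\sC}{\mathsf C}
\newcommand{\gap}{\mathfrak g}
\newcommand{\he}{\hat\eta}
\newcommand{\Le}{\Lambda_{\rm ent}}
\newcommand{\La}{\Lambda_{\rm av}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Spec}{Spec}
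\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Local semicircle law with imprimitive variance matrix\\ and no spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Hermitian $N\times N$ matrices with independent centred entries, bounded normalized moments, and a doubly stochastic variance matrix $S$ with entries at most $1/M\le N^{-\delta}$. For bipartite $S$ we prove the local semicircle law near the origin without a spectral gap, down to a scale that is determined by the random walk of $S$ and can lie far below $1/M$. For one-dimensional band matrices $X$ of width at least $\sqrt N$, this gives the Marchenko--Pastur law for $X^*X$ on the optimal scale at the hard edge. We also show that the theorem of Ajanki, Erd\H os and Kr\"uger holds without its gap assumption, and that with this assumption and irreducible $S$ a local law holds down to the scale $N^{-1+\gamma}$ at all energies.
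\end{abstract}

\section{Model and results}

For random matrices with variances at most $1/M$, the local semicircle law of \cite{EKYY} describes the resolvent on scales above $1/M$. Near the energies $\pm2$ and $0$ it needs gaps in the spectrum of the variance matrix near $+1$ and $-1$ to reach this scale. Ajanki, Erd\H os and Kr\"uger \cite{AEK} showed that $-1$ may be an eigenvalue if it is isolated. This covers matrices
\begin{equation}\label{HX}
H=\begin{bmatrix}0&X^*\\X&0\end{bmatrix},
\end{equation}
and hence the hard edge of $X^*X$, when the variances of $X$ mix rapidly. If $X$ is a band matrix, however, many eigenvalues lie close to $-1$. The self-consistent equation then has many unstable directions at the origin, and the identity of \cite{AEK} removes only one. In this paper we control all of them, also on scales below $1/M$.

Let $H=H^*=(h_{ij})_{i,j=1}^N$ have independent entries for $i\le j$, with
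\begin{equation}\label{mom}
\E h_{ij}=0,\qquad s_{ij}:=\E|h_{ij}|^2,\qquad \E|h_{ij}|^p\le C_p\,s_{ij}^{p/2}\quad(p\in\mathbb N).
\end{equation}
Nothing is assumed about $\E h_{ij}^2$, so real and complex entries are both allowed. The assumptions of \cite{AEK} on $S=(s_{ij})$ are the following.
\begin{itemize}
\item[(A1)] $s_{ij}\le1/M$, where $N^\delta\le M\le N$ for a fixed $\delta>0$.
\item[(A2)] $\sum_js_{ij}=1$ for every $i$.
\item[(A3)] $\Spec S\subset\{-1\}\cup[-1+g_0,1-g_0]\cup\{1\}$ for a fixed $g_0>0$.
\end{itemize}
We always assume \eqref{mom}, (A1) and (A2). Among our theorems, only Theorem~\ref{thm:gap} assumes (A3). We call $S$ \emph{bipartite} if there is $\sigma\in\{\pm1\}^N$ such that $s_{ij}=0$ whenever $\sigma_i=\sigma_j$. An irreducible $S$ is bipartite exactly when it is imprimitive.

For $z=E+\ii\eta$ with $\eta>0$, let $G=(H-z)^{-1}$ and $\kappa=\bigl||E|-2\bigr|$. Let $m=m(z)$ be the solution of $m+1/m+z=0$ with $\Im m>0$. We estimate
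\[
\Le:=\max_{i,j}|G_{ij}-m\delta_{ij}|,\qquad
\La:=\max_i\Bigl|\sum_js_{ij}G_{jj}-m\Bigr|\ \ge\ \Bigl|\frac1N\Tr G-m\Bigr|.
\]
As usual, $X\prec Y$ means that $\mathbb P(|X|>N^\eps Y)\le N^{-D}$ for all $\eps,D>0$ and $N\ge N_0(\eps,D)$, uniformly in $z$ and in all indices.

The errors are expressed through the Green function of the random walk of $S$, killed at rate $x\in(0,1]$:
\[
\phi(x):=\frac1M+\max_{i,j}\sum_{k\ge1}(1-x)^{k-1}(S^k)_{ij},\qquad \frac1{Nx}\le\phi(x)\le\frac2{Mx}.
\]
Let $\gap$ be the distance from $-1$ to $\Spec S\setminus\{-1\}$; it may be arbitrarily small. Put $\tau:=1-|m|^2=|m|^2\eta/\Im m$ and
\[
\Phi:=\phi(\tau)^{1/2},\qquad
\omega:=\min\{|1-m^2|,\ |1+m^2|+\gap\},\qquad
\vartheta:=\sup_{\tau\le x\le1}\phi(x)\sqrt{\frac{x+|E|+\gap}{\tau+|E|+\gap}}.
\]
For $|z|\le10$ one has $\Im m\lesssim|1-m^2|\asymp\sqrt{\kappa+\eta}$ and $|1+m^2|\asymp|z|$. For $|z|\le1$ one has $\tau\asymp\eta$.

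\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and fix $\gamma>0$.

(i) If $S$ is bipartite, then uniformly for $|z|\le1$ with $\vartheta\le N^{-\gamma}$,
\[
\Le\prec\Phi+\vartheta,\qquad\La\prec\vartheta,\qquad\Bigl|\frac1N\Tr G-m\Bigr|\prec\Phi^2+\vartheta^2 .
\]

(ii) For every $S$, uniformly for $|z|\le10$ with $\eta\ge N^{-2}$ and $\Phi\le N^{-\gamma}\omega$,
\[
\Le\prec\Phi,\qquad\La\prec\Phi^2/\omega .
\]
\end{theorem}

Part (i) treats the hard edge. Part (ii) treats the rest of the spectrum, including the soft edges and the region outside $[-2,2]$. The next two theorems describe the role of (A3). It is not needed above the scale $1/M$, and when it holds one can descend to $1/N$ at every energy.

\begin{theorem}\label{thm:nogap}
Assume (A1) and (A2), and fix $\gamma>0$. Uniformly for $|z|\le10$ with $\eta\ge M^{-1+\gamma}$,
\begin{equation}\label{classical}
\Le\prec\sqrt{\frac{\Im m}{M\eta}}+\frac1{M\eta},\qquad\La\prec\frac1{M\eta}.
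\end{equation}
If moreover $|E|\ge2$ and $\kappa+\eta\ge M^{-2/3+\gamma}$, then $\La\prec1/(M(\kappa+\eta))$.
\end{theorem}

\begin{theorem}\label{thm:gap}
Assume (A1)--(A3), let $S$ be irreducible, and fix $\gamma>0$. Uniformly for $|z|\le10$ with $\eta\ge N^{-1+\gamma}$,
\[
\Le\prec\sqrt{\frac{\Im m}{N\eta}}+\frac1{N\eta}+\frac1{\sqrt M},\qquad
\La\prec\frac1{N\eta}+\frac1{M\sqrt{\kappa+\eta}+\sqrt M}.
\]
\end{theorem}

The theorem of \cite{AEK} assumes (A1)--(A3) and gives \eqref{classical} with the normalized trace in place of $\La$. Its estimate outside the spectrum holds on a smaller domain and has the extra term $(M\eta)^{-2}(\kappa+\eta)^{-1/2}$. So Theorem~\ref{thm:nogap} contains it. For reducible $S$, Theorem~\ref{thm:gap} applies to each component, with $N$ replaced by its size.

There are two limitations. We do not claim that $\vartheta$ is optimal for every $S$. Also, if $S$ is nearly but not exactly bipartite, then near the origin we have only Theorems~\ref{thm:main}(ii) and~\ref{thm:nogap}.

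Local laws below the scale $1/M$ are known for band matrices. After \cite{EKYYb,DY}, the optimal bulk results were obtained in \cite{YY,DYYY2,DYYY3} for Gaussian block models and in \cite{ER} for general one-dimensional models. Further profiles and narrower bands are treated in \cite{FYY,FYY2,LY}. The closest result to Theorem~\ref{thm:main}(ii) is that of Yang and Yin \cite{YYe}, who reach the soft edges for complex Gaussian block band matrices in dimensions one and two. For their model and $|E|\le2$, our condition $\Phi\le N^{-\gamma}\omega$ gives the same scale as theirs. These works use the geometry of specific profiles and do not treat the hard edge. The errors in Theorem~\ref{thm:gap} have the form found in \cite{EKYYs} for sparse matrices with constant variances.

As an application, let $X$ be an $n\times n$ matrix such that \eqref{HX} satisfies \eqref{mom}, (A1) and (A2) with $N=2n$. Suppose that for a fixed integer $d\ge1$,
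\begin{equation}\label{heat}
(S^k)_{ij}\le C\bigl(M^{-1}k^{-d/2}+N^{-1}\bigr)\qquad(k\ge1).
\end{equation}
The standard example is a band matrix on a $d$-dimensional torus, with constant variances in a box of volume $M$; there $\gap\gtrsim(M/N)^{2/d}$. Put
\[
\vartheta_1:=\frac1{N\eta}+\frac1{M\sqrt\eta},\qquad
\vartheta_d:=\frac1{N\eta}+\frac{\log N}{M\sqrt{|z|+\gap}}\quad(d\ge2),
\]
and let $m_{\rm MP}(z^2)=m(z)/z$ be the Stieltjes transform of the Marchenko--Pastur law.

\begin{corollary}[Hard edge of band matrices]
Under these assumptions, uniformly for $|z|\le1$ with $\vartheta_d\le N^{-\gamma}$,
\[
\Bigl|\frac1n\Tr\frac1{X^*X-z^2}-m_{\rm MP}(z^2)\Bigr|\prec\frac{\vartheta_d}{|z|}.
\]
Suppose that $d=1$ and $M\ge\sqrt N$, or that $d\ge2$ and $M^2\gap\ge N^c$ for some fixed $c>0$. Then the estimate holds for all $|z|\le1$ with $\eta\ge N^{-1+\gamma}$, and the unit singular vectors $\psi$ of $X$ with singular value at most $1/2$ satisfy $\|\psi\|_\infty^2\prec1/N$.
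\end{corollary}

Indeed, summing \eqref{heat} gives $\vartheta\lesssim\vartheta_d$, and $N^{-1}\Tr G=zn^{-1}\Tr(X^*X-z^2)^{-1}$. A unit eigenvector of $H$ with eigenvalue $E$ satisfies $|\psi_i|^2\le\eta\Im G_{ii}(E+\ii\eta)$, which gives the last claim. In the same way all eigenvectors are completely delocalized under the hypotheses of Theorem~\ref{thm:gap}, since $\|H\|\le3$ with high probability (see Section~\ref{sec:away}). Besides \cite{AEK}, hard edge laws were proved in \cite{CMS,BYY} for constant variances and in \cite{Gram} for a class of profiles with $s_{ij}\le C/N$.

The proof builds on several known ideas. Fluctuation averaging is taken from \cite{EKYY}, and the equation for $|G_{ij}|^2$ from \cite{EKYYb}. We follow characteristics as in \cite{SW,DY,YY,ER}, with a cumulant expansion \cite{KKP} in place of Brownian motion. The use of Hilbert--Schmidt and operator norms of resolvent blocks is close to \cite{LY}. A Laplacian with weights $|G_{ij}|^2$, controlled as a quadratic form and combined with a Nash-type inequality, is used for the Anderson model in \cite[Section 1.2]{YYa}, where the idea is attributed to a preprint of OpenAI. The step specific to the hard edge is Proposition~\ref{prop:axis}. There the identity of \cite{AEK} shows that the errors see only the gradient of a test function, which halves the exponent of the instability.

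\section{Two algebraic lemmas}

We write $\|\cdot\|_p$ for the $\ell^p$ norm and the induced matrix norm, and $\|\cdot\|=\|\cdot\|_2$. Inside traces, commutators and products with resolvents, a vector stands for the corresponding diagonal matrix. The $x$-th column of $S$ is $S_x$. ``W.h.p.'' means with probability at least $1-N^{-D}$ for every $D$ and large $N$.

Let $|\mu|=1$ with $\rho:=\Im\mu>0$. For $t\in[0,1)$ put $\tau=\tau_t:=1-t$, $\he:=\tau\rho$ and $\Phi_t:=\phi(\tau_t)^{1/2}$. For Hermitian $W$ define
\begin{equation}\label{R}
R=R(t,W):=(W+t\mu+\bar\mu)^{-1}.
\end{equation}
If $m(z)=\sqrt t\,\mu$ and $W=\sqrt t\,H$, then $R=G(z)/|m|$ and $\he=|m|\eta$. The curve traced by $z$ as $t$ varies and $\mu$ is fixed is called a \emph{ray}. Set
\[
\Lambda:=\max_{a,b}|R_{ab}-\mu\delta_{ab}|,\qquad v:=\diag R-\mu,\qquad u:=Sv,\qquad L_{ab}:=|R_{ab}|^2 .
\]
We have $\|R\|\le1/\he$ and the Ward identity $P:=RR^*=R^*R=\Im R/\he$. Thus the $a$-th row and the $a$-th column of $L$ both sum to $r_a:=P_{aa}$. The associated Laplacian is $\Delta:=\diag(r)-L$.

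We shall use the following remark. Let $A=\pm S$ and $0\le t\le1$, and let $x$ lie in a spectral subspace where $A\le1-a$. Then
\begin{equation}\label{gapinv}
\|(1-tA)^{-1}x\|_\infty\lesssim a^{-1}(\log N)\|x\|_\infty .
\end{equation}
To see this, put $B=(1+A)/2$, write $1-tA=(1+t)(1-\frac{2t}{1+t}B)$, and sum the bounds $\|B^kx\|_\infty\le\min\{1,\sqrt N(1-a/2)^k\}\|x\|_\infty$.

Part (a) of the first lemma is the identity of \cite{AEK}. The proof of part (b) adapts Stein's interpolation argument for symmetric Markov semigroups.

\begin{lemma}\label{lem:stab}
(a) If $W_{ab}=0$ whenever $s_{ab}=0$, then $\diag R$, $v$ and $u$ are orthogonal to $\ker(1+S)$.

(b) If $x\perp\ker(1+S)$, then $\|(1-m^2S)^{-1}x\|_\infty\lesssim\omega^{-1}(\log N)^2\|x\|_\infty$.
\end{lemma}

\begin{proof}
(a) If $f$ is real and $Sf=-f$, then $\sum_af_a=0$ and $\sum s_{ab}(f_a+f_b)^2=0$. Hence $fW=-Wf$, so $\Tr fW^k=0$ for all $k\ge0$. Since $R$ is a polynomial in $W$, the claim follows.

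(b) Put $\zeta=(1-q)/(1+q)$ and $A(q)=(1-\zeta^2)(1-\zeta S)^{-1}$. For $|\arg q|\le3\pi/4$ and $\lambda\in[-1,1]$ we have $|\zeta|\lesssim1$ and
\[
|1-\zeta\lambda|=\tfrac12|1+\zeta|\,|1-\lambda+q(1+\lambda)|\gtrsim\min|1\pm\zeta|.
\]
So $\|A\|_\infty\le\sqrt N\|A\|\lesssim\sqrt N$ in this sector. For $|\arg q|\le\pi/2-1/\log N$, the Neumann series and the identity $1-|\zeta|^2=|1-\zeta^2|\cos\arg q$ give $\|A\|_\infty\lesssim\log N$. The three lines theorem in $\log q$ extends this bound to $|\arg q|\le\pi/2$, and so to all $|\zeta|<1$. This proves (b) if $|1+m^2|\ge c\gap/\log N$. Otherwise write $1-m^2S=(1+S)-(1+m^2)S$ and use \eqref{gapinv}, with $c$ small.
\end{proof}

Let $X$ be an independent copy of $H$ and $\partial_X$ the derivative in $W$ in the direction $X$. Define
\[
\cS[A]:=\E_X XAX,\qquad\cG:=\partial_t+\tfrac12\E_X\partial_X^2 .
\]
Then $\cS[A]_{aa}=\sum_bs_{ab}A_{bb}$, and $\cS[A]_{ab}=(\E h_{ab}^2)A_{ba}$ for $a\ne b$. Differentiating \eqref{R} gives
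\begin{equation}\label{GR}
\cG R=RJR,\qquad J:=\cS[R]-\mu=\diag(u)+J^o,
\end{equation}
where $J^o$ is the off-diagonal part. The second lemma writes the derivatives of $\ip g{\Delta f}$ so that only differences of $f$ and of $g$ appear.

\begin{lemma}\label{lem:comm}
For real vectors $f,g$ put $\sC=[f,R]$, $V=1+2\ii\he R$, $\Xi=\sC V^*$ and $\cB(X)=\Tr([g,RXR^*]\Xi)$. Then $V$ is unitary, $\Delta f=\frac{\ii}{2\he}\diag\Xi$, and $\partial_X\ip g{\Delta f}=\cB(X)$ for Hermitian $X$. With $D=\cS[P]-1/\tau$ and $\cN=f\cS[P]-\cS[RfR^*]$,
\begin{equation}\label{GD}
\begin{split}
\cG\ip g{\Delta f}={}&\frac2\tau\ip g{\Delta f}+\sum_{a,b}s_{ab}(g_a-g_b)r_b\bigl(r_af_a-(\Delta f)_a\bigr)\\
&-\Tr([g,R^*]R\cN)-\Tr([g,R^*]\Xi D)-\cB(J).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
The Ward identity gives $V=R(R^*)^{-1}$, which is unitary. Since $\diag\sC=0$, we have $\Delta f=\diag(\sC R^*)=\frac{\ii}{2\he}\diag\Xi$. Also $2\ii\he\,\Xi=f-VfV^*$, and $\partial_XV=-2\ii\he OV$ with $O=RXR^*$. Therefore
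\[
\partial_X\ip g{\Delta f}=\frac{\ii}{2\he}\Tr([g,O]VfV^*)=\cB(X),
\]
because $\Tr([g,O]f)=0$. By linearity, $\Tr(g[f,RXR]R^*)+\Tr(g\sC R^*XR^*)=-\cB(X)$ for every complex matrix $X$. The product rule gives
\[
\cG\ip g{\Delta f}=\Tr(g[f,RJR]R^*)+\Tr(g\sC R^*J^*R^*)+\E_X\Tr(g[f,RXR]R^*XR^*).
\]
Insert $J^*=J-2\ii\he D$ and $[f,RXR]=\sC XR+R[f,XR]$. The right side becomes
\[
-\cB(J)+\tau^{-1}\ip g{\Delta f}+\Tr\bigl(R^*g(\Xi D+R\cN)\bigr).
\]
Now write $R^*g=gR^*-[g,R^*]$. With $A=RfR^*$ we have $R^*\Xi=A-Pf$, so
\[
\Tr\bigl(gR^*(\Xi D+R\cN)\bigr)=\tau^{-1}\ip g{\Delta f}+\Tr g\bigl(A\cS[P]-P\cS[A]\bigr).
\]
The off-diagonal parts of $\cS$ cancel in the last trace. The diagonal parts give the sum in \eqref{GD}, since $A_{aa}=r_af_a-(\Delta f)_a$.
\end{proof}

\section{Estimating the resolvent at a fixed spectral parameter}

In this section $W=\sqrt t\,H$. All spectral parameters used below satisfy $\he\ge N^{-C}$. Hence all moments are polynomially bounded, and deterministic $\prec$-bounds pass to conditional expectations. By a net argument, bounds also hold simultaneously along the paths that we use.

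Let $R^{(A)}$ be the matrix \eqref{R} formed without the rows and columns in $A$ and padded with zeros. Let $\E_k$ be the expectation over the $k$-th row and column, and $Q_k=1-\E_k$. For $y\ne k$ we have the standard identities
\begin{gather}
R_{ij}=R^{(k)}_{ij}+\frac{R_{ik}R_{kj}}{R_{kk}},\qquad
\frac1{R_{kk}}=\bar\mu+t\mu+(W-WR^{(k)}W)_{kk},\label{res1}\\
R_{ky}=-R_{kk}(WR^{(k)})_{ky}=R_{kk}R_{yy}^{(k)}(WR^{(ky)}W-W)_{ky},\label{res2}
\end{gather}
and their transposes. They imply
\begin{equation}\label{sce}
\frac1{R_{kk}}=\bar\mu-tu_k+\Upsilon_k,\qquad
\Upsilon_k:=Q_k\frac1{R_{kk}}+t\sum_ls_{kl}\frac{R_{lk}R_{kl}}{R_{kk}}.
\end{equation}
We use the large deviation bounds $\sum b_i\xi_i\prec\|b\|_2$ and $\sum_{i\ne j}a_{ij}\xi_i\bar\xi_j\prec\|a\|_\HS$. They hold for independent centred $\xi_i$ with bounded moments and coefficients independent of them \cite[Appendix C]{EKYY}. Put
\[
\Lambda_o=\max_{a\ne b}|R_{ab}|,\qquad T=SL,\qquad\cH^{(A)}=\max_{x,y}\|S_x^{1/2}R^{(A)}S_y^{1/2}\|_\HS ,
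\]
so that $\cH^2=\max(SLS)_{xy}\le\max T_{xy}$. Then
\begin{equation}\label{ld}
R_{ky}\prec|R_{kk}R^{(k)}_{yy}|\bigl(M^{-1/2}+\cH^{(ky)}\bigr),\qquad Q_k\frac1{R_{kk}}\prec M^{-1/2}+\cH^{(k)}.
\end{equation}

We repeat the fluctuation averaging argument of \cite[Appendix B]{EKYY}, because we need it below the scale $1/M$ and without smallness of $v$.

\begin{lemma}\label{lem:FA}
Let $\lambda\ge1$ and $\Psi\ge M^{-1/2}$ be deterministic, with $\psi:=\lambda^2\Psi\le N^{-c}$. Suppose $|R_{kk}|^{\pm1}\prec\lambda$ and $\Lambda_o\prec\Psi$. Then $\|\Upsilon\|_\infty\prec\psi$ and $\|S\Upsilon\|_\infty\prec\psi^2$. If $\lambda=1$, then also $\sum_{k\ne y}s_{xk}Q_kL_{ky}\prec\Psi^3$.
\end{lemma}

\begin{proof}
By \eqref{res1} the hypotheses pass to $R^{(A)}$ for bounded $|A|$. The last term of $\Upsilon_k$ is $O_\prec(\psi^2)$. Let $X_k=Q_k(1/R_{kk})$ and $\theta=\psi$. For the last claim, let instead $X_k=Q_kL_{ky}$ and $\theta=\Psi^2$, and omit the index $y$. We claim that
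\begin{equation}\label{QA}
\Bigl(\prod_{l\in A}Q_l\Bigr)X_k\prec\theta\psi^{|A|}\qquad(k\notin A).
\end{equation}
For $A=\emptyset$ this follows from the hypotheses and \eqref{ld}. Otherwise we may first apply to $1/R_{kk}$ or $L_{ky}$ the differences $X\mapsto X-X^{(l)}$, $l\in A$, since $Q_lX^{(l)}=0$. By telescoping and \eqref{res1}, each difference replaces one factor $R_{ij}$ of a monomial by $R_{il}R_{lj}/R_{ll}$, or one factor $1/R_{ii}$ by $-R_{il}R_{li}/(R_{ii}R_{ii}^{(l)}R_{ll})$, up to passing to minors. These steps gain $\lambda\Psi$ and $\lambda^2\Psi^2$, respectively, which proves \eqref{QA}.

Expand $\E|\sum_ks_{xk}X_k|^{2p}$, and consider a term in which exactly $n$ indices occur once. For each such index $l$ insert $1=\E_l+Q_l$ into every factor. The expectation vanishes unless $Q_l$ acts on some factor other than $X_l$. So the term is $O_\prec(\theta^{2p}\psi^n)$. The total weight of these terms is $O(M^{-(2p-n)/2})=O(\psi^{2p-n})$. Hence $\sum_ks_{xk}X_k\prec\theta\psi$.
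\end{proof}

We record the deterministic consequences of \eqref{sce}. Suppose $\theta:=\|u\|_\infty\le1/4$, $\|\Upsilon\|_\infty\le\psi\le1/4$ and $\|S\Upsilon\|_\infty\le\psi^2$. With $x=tu-\Upsilon$ we have $v_k=\mu^2x_k+\mu^3x_k^2+O(|x_k|^3)$. With Lemma~\ref{lem:stab} this gives
\begin{equation}\label{det1}
\|v\|_\infty\lesssim\theta+\psi,\qquad\|(1-m^2S)u\|_\infty\lesssim\theta^2+\psi^2,\qquad\omega\theta\lesssim(\log N)^2(\theta^2+\psi^2).
\end{equation}
If $S$ is irreducible, (A3) holds and $\theta+\psi\le(\log N)^{-2}$, then moreover
\begin{equation}\label{det2}
\theta\lesssim|1-m^2|+\psi .
\end{equation}
To prove this we may assume $t\ge1/2$. Let $[u]$ be the mean of $u$, which is also the mean of $v$. The vector $u-[u]$ is orthogonal to $\ker(1\pm S)$, and on such vectors $S^k$ has $\ell^\infty$ norm at most $\min\{1,\sqrt N(1-g_0)^k\}$. Hence $\|u-[u]\|_\infty\lesssim(\log N)(\theta^2+\psi^2)=o(\theta+\psi)$. Averaging the expansion of $v_k$ now gives $\theta^2\lesssim|1-m^2|\theta+\psi\theta+\psi^2$, and \eqref{det2} follows.

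\begin{lemma}\label{lem:static}
Suppose $\Lambda\prec\Psi$, with deterministic $M^{-1/2}\le\Psi\le N^{-c}$. Then
\begin{gather}
\Lambda_o\prec M^{-1/2}+\cH+\Psi^2,\qquad\Lambda\prec M^{-1/2}+\cH+\Psi^2+\|u\|_\infty,\label{st1}\\
\|(1-m^2S)u\|_\infty\prec\Psi^2,\qquad\|u\|_\infty\prec\Psi^2/\omega,\label{st2}\\
((1-tS)T)_{xy}=s_{xy}+O_\prec(\Psi^3),\qquad(SL)_{xy}+(LS)_{xy}\prec\Phi_t^2+\Psi^3/\tau.\label{st3}
\end{gather}
\end{lemma}

\begin{proof}
Since $\cH^{(A)}\prec\cH+\Psi^2$, the first two lines follow from \eqref{ld}, \eqref{det1} and Lemma~\ref{lem:FA}. For $k\ne y$, \eqref{res2} gives $L_{ky}=|(WR^{(k)})_{ky}|^2+O_\prec(\Psi^3)$. Hence $\E_kL_{ky}=tT_{ky}+O_\prec(\Psi^3)$ by \eqref{res1}. Multiply by $s_{xk}$, sum over $k\neq y$, and use Lemma~\ref{lem:FA} and $s_{xy}(L_{yy}-tT_{yy})=s_{xy}+O_\prec(\Psi/M)$. This proves the equation in \eqref{st3}. The bound on $SL$ follows from $\|(1-tS)^{-1}\|_\infty=1/\tau$, and that on $LS$ by transposing $H$.
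\end{proof}

The \emph{length} of a path in the upper half plane will always mean $\int|dz|/\Im z$. On a ray,
\begin{equation}\label{length}
\frac{|dz|}{\Im z}=\frac{|1-m^2|}{2t\rho}\,\frac{dt}\tau,\qquad(1+t)\rho\le|1-m^2|\le\tau+2\rho .
\end{equation}
For nonnegative vectors $a,b$, the Cauchy--Schwarz inequality and the Ward identity give
\begin{equation}\label{CS}
\|a^{1/2}G^2b^{1/2}\|_\HS^2\le\eta^{-2}\|a^{1/2}Ga^{1/2}\|_\HS\|b^{1/2}Gb^{1/2}\|_\HS .
\end{equation}

\begin{lemma}\label{lem:cont}
Consider a path of length at most $\frac12\log\lambda$. Suppose $\Lambda\prec\Psi$ at its starting point, where $\Psi\ge M^{-1/2}$ and $\psi:=\lambda^5\Psi\le N^{-c}$. Then on the whole path $|R_{kk}|^{\pm1}\prec\lambda$ and $\Lambda_o+\|\Upsilon\|_\infty\prec\psi$. Moreover $\Lambda\prec\psi$ on the path in each of the following cases:

(a) $\psi\le N^{-c}\omega$ on the path;

(b) $S$ is irreducible, (A3) holds, and $|1-m^2|\le\psi$ on the path.
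\end{lemma}

\begin{proof}
A Stieltjes transform $F$ satisfies $|F'|\le|F|/\eta$. By this and \eqref{CS}, the logarithms of $|m|$, $|G^{(A)}_{kk}|$ and $|m|\cH^{(A)}$ change by at most the length of the path. So $|R^{(A)}_{kk}|^{\pm1}\prec\lambda$ and $\cH^{(A)}\prec\lambda\Psi$. Then \eqref{ld} gives $\Lambda_o\prec\lambda^3\Psi$, and Lemma~\ref{lem:FA} gives $\|\Upsilon\|_\infty\prec\psi$ and $\|S\Upsilon\|_\infty\prec\psi^2$.

In case (a), \eqref{det1} shows that w.h.p.\ the continuous function $\|u\|_\infty$ never equals $N^{-c/2}\min\omega$. It starts below this value, so it stays below, and \eqref{det1} gives $\|u\|_\infty+\|v\|_\infty\prec\psi$. In case (b) argue in the same way with \eqref{det2} and the value $(\log N)^{-3}$.
\end{proof}

\section{Transporting estimates along a ray}

Let $e=\{a,b\}$ run over the pairs $a\le b$ with $s_e:=s_{ab}>0$. Let $\partial_e$ denote $\sqrt{s_e}$ times the derivative in the real or the imaginary part of $W_{ab}$. We write $\partial_e^k$ for a product of $k$ such derivatives, with any fixed choice of real and imaginary parts. If the entries of $R$ are $O(\lambda)$ with $\lambda\ge1$, then
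\begin{equation}\label{Z}
\partial_e^kR=RZR,\qquad Z\text{ supported on }e\times e,\qquad\|Z\|\lesssim\lambda^{k-1}s_e^{k/2}.
\end{equation}
Below, $c_e$ are arbitrary deterministic numbers with $|c_e|\le1$. For $\lambda=1$ and $k\ge3$, the sum $J':=\sum_ec_eZ$ satisfies $|J'_{ab}|\lesssim M^{-1/2}(\delta_{ab}+s_{ab})$.

\begin{lemma}\label{lem:flow}
Let $0\le t_0\le t_*\le1-1/N$ and $N^{-C}\le\alpha\le N^{-c}$. Let $Y(t,W)$ be a matrix of dimension at most $N^C$ that is smooth in $W$, and continuous and piecewise smooth in $t$. Assume that $Y$ and each of its derivatives are bounded by a power of $N$. Evaluate at $W=\sqrt t\,H$. Suppose that $\|Y\|\prec\alpha$ at time $t_0$, and that the following hold on $[t_0,t_*]$ for each fixed $k,p\ge1$.
\begin{itemize}
\item[(F1)] $\|\partial_e^kY\|\prec\alpha N^{-c(k-1)}$, simultaneously for all matrices obtained from $W$ by multiplying its entry $e$ by a number in $[0,1]$.
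\item[(F2)] $\|\sum_e(\partial_e^kY)^*\partial_e^kY\|+\|\sum_e\partial_e^kY(\partial_e^kY)^*\|\prec\alpha^2/\tau$.
\item[(F3)] $\|\sum_ec_e\partial_e^kY\|\prec\alpha/\tau$ if $k\ge3$.
\item[(F4)] $\cG Y=D_1+D_2$, where $\|D_1\|\prec\alpha/\tau$ and $\Re\Tr[(Y^*Y)^{p-1}Y^*D_2]\le o(1/\tau)\Tr(Y^*Y)^p$ w.h.p.
\end{itemize}
Conditions (F2)--(F4) are required only on the event $\|Y\|\le\sqrt\alpha$. Then $\|Y\|\prec\alpha$ on $[t_0,t_*]$. The same holds if $Y$ is block diagonal and some blocks are discarded at finitely many deterministic times.
\end{lemma}

\begin{proof}
We may assume that $Y$ is Hermitian, by the construction \eqref{HX}. Let $\nu=N^{-\eps}$ with $\eps$ small, let $p$ be large, and put
\[
B=\nu^3Y/\alpha,\qquad\varphi=\Tr B^{2p},\qquad\hat\varphi=\Tr(|B|+\nu)^{2p}\lesssim\varphi+N^C\nu^{2p}.
\]
If $\varphi\le2$, then $\|Y\|\le\sqrt\alpha$ and $\hat\varphi\lesssim1$. In that case, w.h.p., $B$ satisfies (F1)--(F4) with $\nu^2$ in place of $\alpha$ and $\le$ in place of $\prec$.

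We use a trace inequality of the kind found in \cite{BvH}. For Hermitian $A_i$ with $\|A_i\|\le a$, and $n\ge2$,
\[
|\Tr A_1B^{j_1}\cdots A_nB^{j_n}|\le a^{n-2}\sum_i\Tr A_i^2|B|^{j_1+\dots+j_n}.
\]
To prove it, take $B$ invertible and replace $B^{j_i}$ by $(\operatorname{sgn}B)^{j_i}|B|^{\zeta_i}$, with $\Re\zeta_i\ge0$ and $\sum\Re\zeta_i=\sum j_i$. By the three lines theorem it suffices to treat the case where only one $\Re\zeta_i$ is nonzero. The other powers are then unitary, and Cauchy--Schwarz applies.

The derivative $\partial_e^k\varphi$ equals $2p\Tr B^{2p-1}\partial_e^kB$ plus traces with $n\ge2$ differentiated factors. Note that $\nu^n\Tr|B|^{2p-n}\le\hat\varphi$. By the trace inequality, (F1) and (F2), the moduli of the latter traces sum over $e$ to $O(\nu\hat\varphi/\tau)$. Also $|\Tr B^{2p-1}A|^2\le\Tr|B|^{2p-1}\Tr(A^2|B|^{2p-1})$ for Hermitian $A$. With H\"older's inequality we obtain, w.h.p.\ on $\{\varphi\le2\}$,
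\[
|\partial_e^k\varphi|\lesssim\nu^k\hat\varphi,\qquad
\sum_e|\partial_e^k\varphi|^2+\Bigl|\sum_ec_e\partial_e^{k+2}\varphi\Bigr|\lesssim\frac{\nu\hat\varphi}\tau,\qquad
\cG\varphi\le o(1/\tau)\,\hat\varphi .
\]
The first bound also holds at those modified matrices in (F1) for which $\varphi\le2$.

Let $\chi$ be smooth and nondecreasing, with $\chi(x)=x$ on $[0,1]$ and $\chi$ constant on $[2,\infty)$. Differentiate $\E\chi(\varphi)$ in $t$ and apply the cumulant expansion in each entry. For any fixed $n$,
\[
\frac d{dt}\E\chi(\varphi)=\E\,\cG\chi(\varphi)+\sum_{k=3}^n\sum C_k\,\E\sum_ec_e\partial_e^k\chi(\varphi)+\text{remainder}.
\]
The unlabelled sum runs over the choices of real and imaginary parts, on which $c_e$ depends. The expansion is exact for polynomials of degree at most $n$ in the entry. By Taylor's theorem, the remainder is therefore controlled by $\partial_e^{n+1}\chi(\varphi)$ at the modified matrices. This derivative is $O(\nu^{n+1})$ w.h.p.\ and is always polynomially bounded. So the remainder is $O(N^2\nu^{n+1})$.

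Take $n=2p$. The chain rule and the bounds above give
\[
\frac d{dt}\E\chi(\varphi)\le\frac1\tau\bigl(\E\chi(\varphi)+N^C\nu^{2p}\bigr)
\]
for large $N$, with $C$ independent of $p$. Discarding a block only decreases $\varphi$. Since $\int dt/\tau\le\log N$, Gronwall's lemma yields $\mathbb P(\|Y\|>N^{3\eps}\alpha)\le\E\chi(\varphi)\lesssim N^{C+1}\nu^{2p}$. As $p$ is arbitrary, the lemma follows.
\end{proof}

The modification in (F1) changes $R$ by $RZR$, with $Z$ supported on $e\times e$ and $\|Z\|\prec\sqrt{s_e}$. It preserves all the a priori bounds from which we derive (F1), so we do not mention it again. We take $D_2=0$ unless $D_2$ is specified.

Define the Dirichlet form
\[
\cE(f):=\|[f,R]\|_\HS^2+\frac1\tau\sum_{a,b}s_{ab}(f_a-f_b)^2=2\ip f{\Delta f}+\frac2\tau\ip f{(1-S)f}.
\]

\begin{lemma}\label{lem:det}
Suppose that $\Lambda\le\Psi$ at $(t,W)$, where $M^{-1/2}\le\Psi\le\rho$. Put $\beta=\Psi/\rho$ and $\hat L=1/\tau-\Delta$. Then for all real $f,g$ and fixed $k\ge1$,
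\begin{align}
|\ip g{(\cG\hat L-\hat LS\hat L)f}|+\Bigl|\sum_ec_e\ip g{\partial_e^{k+2}\Delta f}\Bigr|&\lesssim\frac\beta\tau\sqrt{\cE(f)\cE(g)},\label{da}\\
\sum_e\bigl(\tau\|\partial_e^k\Delta f\|_2^2+\tau^2\Psi^2\|\partial_e^k\Delta f\|_1^2\bigr)&\lesssim\frac\beta\tau\cE(f),\label{db}\\
|\ip g{\partial_e^k\Delta f}|&\lesssim M^{-k/2}\he^{-1}\|\pi f\|_2\|\pi g\|_2.\label{dc}
\end{align}
Here $\pi_x=\sum_{c\in e}(|R_{xc}|+|R_{cx}|)$, so $\|\pi\|_\infty\lesssim1$ and $\|\pi\|_2^2\lesssim1/\tau$. The bound \eqref{db} also holds for $\Delta^{\rm T}$.
\end{lemma}

\begin{proof}
\emph{Basic bounds.} The Ward identity gives $|P_{ab}-\delta_{ab}/\tau|\le\beta/\tau$. Hence $r_a\le2/\tau$ and $\|\Delta f\|_2^2+\|\Delta^{\rm T}f\|_2^2\lesssim\cE(f)/\tau$. Treating diagonal and off-diagonal entries separately, we find
\[
\|S_a^{1/2}R\|^2=\|RS_a^{1/2}\|^2=\|S_a^{1/2}PS_a^{1/2}\|\lesssim\beta/\tau .
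\]
Put $\|A\|_S^2=\sum s_{ab}|A_{ab}|^2$. Summing by rows or by columns shows that for every matrix $A$,
\begin{equation}\label{Snorm}
\|AR\|_S^2+\|RA\|_S^2\le2\max_a\|S_a^{1/2}R\|^2\|A\|_\HS^2\lesssim\frac\beta\tau\|A\|_\HS^2,
\end{equation}
and likewise with $R^*$. If $|X_{ab}|\le\delta_{ab}+s_{ab}$, then $\|X\|\le2$, and the $b$-th column of $R[g,X]$ has norm $\lesssim\tau^{-1/2}\sum_as_{ab}|g_a-g_b|$. So $\|R[g,X]\|_\HS^2\lesssim\cE(g)$, and the Leibniz rule gives
\begin{equation}\label{BX}
|\cB(X)|\lesssim\he^{-1}\sqrt{\cE(f)\cE(g)}.
\end{equation}

\emph{The drift.} Call a term negligible if it is bounded by the right side of \eqref{da}. The last two terms of \eqref{GD} are negligible, by $\|D\|\lesssim\beta/\tau$ and by \eqref{BX} with $X=J/\Psi$. For $a\ne b$,
\[
\cN_{ab}=(\E h_{ab}^2)\bigl((f_a-f_b)P_{ba}+(\sC R^*)_{ba}\bigr).
\]
The contribution of these entries is negligible by \eqref{Snorm} and $|P_{ba}|\le\beta/\tau$. On the diagonal,
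\[
\cN_{aa}=\sum_bs_{ab}\bigl((f_a-f_b)r_b+(\Delta f)_b\bigr),\qquad([g,R^*]R)_{aa}=(\Delta^{\rm T}g)_a .
\]
Symmetrize $\sum s_{ab}(g_a-g_b)r_ar_bf_a$ to $\frac12\sum s_{ab}r_ar_b(g_a-g_b)(f_a-f_b)$. After this, replacing every $r_a$ by $1/\tau$ has a negligible effect. What remains of \eqref{GD} is the bilinear form of
\[
\tau^{-2}(1-S)+\tau^{-1}(\Delta S+S\Delta)-\Delta S\Delta=\tau^{-2}-\hat LS\hat L .
\]
This bounds the first term of \eqref{da}.

\emph{Higher derivatives.} For $e=\{a,b\}$ put
\[
\cE_e(f)=\frac{(f_a-f_b)^2}\tau+\sum_{c\in e}\bigl(\|\sC_{c\,\cdot}\|^2+\|\sC_{\cdot\,c}\|^2+\he^2\|(\sC R^*)_{\cdot\,c}\|^2\bigr),
\]
so that $\sum_es_e\cE_e(f)\lesssim\cE(f)$. For $Z$ supported on $e\times e$, the Leibniz rule gives
\begin{equation}\label{loc}
\|[f,RZR]\|_\HS+\|[f,RZR^*]\|_\HS\lesssim\|Z\|\sqrt{\cE_e(f)/\tau}.
\end{equation}
By \eqref{Z}, $\partial_e^k\Xi$ is a bounded linear combination of terms
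\[
[f,RZR]V^*=(\sC Z+R[f,Z])R^*+RZ\sC V^*,\qquad\he\,\sC R^*Z'R^*,\qquad\he\,[f,RZR]R^*Z'R^*.
\]
Therefore
\begin{equation}\label{AB}
\partial_e^k\Xi=RA_e+B_eR^*,\qquad\|A_e\|_\HS^2+\|B_e\|_\HS^2\lesssim s_e^k\cE_e(f),
\end{equation}
where the nonzero rows of $A_e$ and the nonzero columns of $B_e$ are indexed by $e$. In particular $\|\partial_e^k\Xi\|_\HS^2$ and $\|\diag\partial_e^k\Xi\|_1^2$ are both $O(s_e^k\cE_e(f)/\tau)$.

For the second term of \eqref{da}, express the first derivative by $\cB$ and differentiate $k+1$ more times. The terms in which $\Xi$ is not differentiated sum to $\cB(X)$ with $|X_{ab}|\lesssim M^{-1/2}(\delta_{ab}+s_{ab})$, and \eqref{BX} applies. By \eqref{loc} and \eqref{AB}, the others are at most $C\sum_es_e^{3/2}\tau^{-1}\sqrt{\cE_e(f)\cE_e(g)}$. This proves \eqref{da}.

Since $\Delta f=\frac{\ii}{2\he}\diag\Xi$, \eqref{AB} gives the $\ell^1$ part of \eqref{db}. It also gives the $\ell^2$ part for the coordinates $x\notin e$, where $|R_{xc}|\le\Psi$ for $c\in e$. For the coordinate $a\in e$, differentiate $(\Delta f)_a=\sum_yL_{ay}(f_a-f_y)$ directly. For $k=1$ the result is
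\[
O\bigl(\sqrt{s_e}\,|(\sC R^*)_{ab}|+\sqrt{s_e}\,\Psi|(\Delta f)_a|\bigr),
\]
and the squares sum to $O(\beta\cE(f)/\tau)$ by \eqref{Snorm}. For $k\ge2$ the result is $O(s_e^{k/2}\cD_e(f))$, where
\begin{equation}\label{De}
\cD_e(f):=\sum_y(L_{ay}+L_{by})|f_a-f_y|\lesssim\sqrt{\cE_e(f)/\tau},
\end{equation}
and the squares sum to $O(\cE(f)/(M\tau))$. This proves \eqref{db}. Transposing $W$ gives the claim for $\Delta^{\rm T}$.

Finally, $\ip g{\Delta f}=\he^{-1}\sum g_xf_x\Im R_{xx}-\Tr(gRfR^*)$. Insert \eqref{Z}. For $c,d\in e$ we have $|(RfR^*gR)_{cd}|\le\he^{-1}\|\pi f\|_2\|\pi g\|_2$ and $|(RfR^*)_{cd}|\le\|\pi\|_2\|\pi f\|_2$, and the same with any of the stars added or removed. This gives \eqref{dc}.
\end{proof}

Put $K=K_t=(1-tS)^{-1}$, $\Theta_t=SK_t$ and $F=\hat L-K$. For $t\le t'$ let
\[
U_{t,t'}:=(1-tS)K_{t'}=1+(t'-t)\Theta_{t'} .
\]
The entries of $\Theta_t$ lie in $[0,\Phi_t^2]$, and its rows sum to $1/\tau_t$. Since $\Theta_{t'}=U_{t,t'}\Theta_t$, we have $\tau_{t'}\Phi_{t'}^2\le\tau_t\Phi_t^2$. Also
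\begin{equation}\label{Kid}
\partial_tK=KSK,\qquad\partial_tU_{t,t'}=-U_{t,t'}KS,\qquad1/\tau-K=t\tau^{-1}(1-S)K .
\end{equation}

\begin{proposition}\label{prop:ray}
Suppose $\Lambda\prec\Psi$ on the part $[0,t_*]$ of a ray, where $\Phi_{t_*}\le\Psi\le N^{-c}\rho$. Put $\beta=\Psi/\rho$. Then at time $t$, for $t\le t'\le t_*$ and all real $f$,
\begin{gather}
\|U_{t,t'}F\|\prec\sqrt{\frac\beta{\tau_t\tau_{t'}}},\qquad\|L-K\|\prec\frac{\sqrt\beta}{\tau_t},\qquad\cE(f)\prec\frac{\ip f{(1-t'S)f}}{\tau_t^2},\label{op}\\
\cH\prec\Psi^{3/4}\Phi_{t_*}^{1/4}+\beta^{1/16}\Psi .\label{Hbound}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Proof of \eqref{op}.} We may assume $t'=t_*$. Note that $\tau_{t_*}\ge1/N$, because $\Phi_{t_*}\le1$. Define grid points $t_j\ge0$ by $\tau_{t_j}=2^j\tau_{t_*}$ for $j\ge0$. Put
\[
U_j=\sqrt{\tau_{t_j}}\,U_{t,t_j},\qquad Y=\bigoplus_{i,j:\ t_i,t_j\ge t}U_iFU_j .
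\]
At time $0$ we have $Y=0$. We check (F1)--(F4) with $\alpha=\sqrt\beta$, using Lemma~\ref{lem:det} on the event $\Lambda\le N^\eps\Psi$.

For $\lambda\in[-1,1]$ we have $\tau_{t_j}(1-t\lambda)\le\tau(1-t_j\lambda)$ and $1-\lambda\le2(1-t_j\lambda)$. Hence $\|U_j^2(1-S)K\|\le2\tau$. Since $\Delta=1/\tau-K-F$ and $K\ge1/2$, it follows that
\begin{equation}\label{energy}
\cE(U_jx)\lesssim(1+\|Y\|)\|x\|_2^2 .
\end{equation}
The columns of $\Theta_{t_j}$ have squared norm at most $\Psi^2/\tau_{t_j}$. So $\|U_jx\|_2\le\sqrt\tau\|x\|_2+\tau\Psi\|x\|_1$ and $\|\pi U_jx\|_2\lesssim\sqrt\tau\|x\|_2$. Thus \eqref{dc}, \eqref{db} and \eqref{da} give (F1), (F2) and (F3), respectively. By \eqref{Kid},
\[
\cG(U_iFU_j)=U_i\bigl(FSF+\cG\hat L-\hat LS\hat L\bigr)U_j .
\]
The first grid point $t_l\ge t$ satisfies $\|U_l^{-1}\|\lesssim\tau^{-1/2}$. Hence $\|U_iFSFU_j\|\lesssim\|Y\|^2/\tau$, and \eqref{da} gives (F4).

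So $\|Y\|\prec\sqrt\beta$. This implies the first two bounds in \eqref{op}, since $L-K=F+\diag(r-1/\tau)$. For the third, let $f_j$ be the part of $f$ on which $1-t_*S$ has spectrum in $[\tau_{t_j},2\tau_{t_j})$, for $t_j\ge t$. By \eqref{energy}, $\cE(f_j)\prec\|U_j^{-1}f_j\|_2^2\lesssim\tau_{t_j}\tau^{-2}\|f_j\|_2^2$. On the remaining part we have $1-t_*S\ge\tau$, and we use $\cE(x)\prec\|x\|_2^2/\tau$. There are $O(\log N)$ parts, and $\sqrt\cE$ is a seminorm.

\emph{A Nash-type bound.} Put $\Psi_1^2=\Phi_{t_*}^2+\sqrt\beta\,\Psi^2$. At time $t$ consider the vectors
\[
a=\diag(R^*S_xR)=L^{\rm T}S_x,\qquad b=\diag(RS_yR^*)=LS_y .
\]
Their $\ell^1$ norms are $O_\prec(1/\tau)$ and their $\ell^\infty$ norms are $O_\prec(\Psi^2)$. We claim that
\begin{equation}\label{nash}
\|a\|_2^2+\|b\|_2^2\prec\Psi\Psi_1/\tau .
\end{equation}
It suffices to treat $b$. Define $\bar t$ by $\tau_{\bar t}=\rho\sqrt\beta$. Up to time $\bar t$, \eqref{st3} gives $\|LS_y\|_\infty\prec\Psi_1^2$, and \eqref{nash} follows. Let $t>\bar t$ and keep $b$ fixed at its value at time $t$. At any time $t''\in[\bar t,t]$, \eqref{op} and $K_{t''}=1+t''\Theta_{t''}$ give
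\[
\|b^{1/2}Rb^{1/2}\|_\HS^2=\ip b{Lb}\prec\Phi_{t_*}^2\|b\|_1^2+\frac{\sqrt\beta}{\tau_{t''}}\|b\|_2^2\prec\frac{\Psi_1^2}{\tau_t^2}.
\]
The quantity $\|b^{1/2}RS_y^{1/2}\|_\HS^2$ is $O_\prec(\Psi_1^2/\tau_t)$ at time $\bar t$, and it equals $\|b\|_2^2$ at time $t$. By \eqref{length}, the ray has length $O(\log N)$ between these times, and $|m|\asymp1$ there. Integrating $G'=G^2$ along it and using \eqref{CS} and $\cH\prec\Psi$, we obtain \eqref{nash}.

\emph{Proof of \eqref{Hbound}.} Apply Lemma~\ref{lem:flow} to the scalar $Y=\|S_x^{1/2}RS_y^{1/2}\|_\HS^2$, with $\alpha^2=\Psi^3\Psi_1$. Initially $Y\le1/M$. With $a_e=\sum_{c\in e}a_c$ and $b_e=\sum_{c\in e}b_c$, \eqref{Z} gives $|\partial_e^kY|\prec s_e^{k/2}\Psi\sqrt{a_eb_e}$. This implies (F1) and (F3). It implies (F2) because $\sum s_ea_eb_e\lesssim\|a\|_2\|b\|_2$. Finally,
\[
\cG Y=2\Re\Tr(S_xRJRS_yR^*)+\Tr\bigl(R^*S_xR\,\cS[RS_yR^*]\bigr).
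\]
The first term is at most $2\|S_x^{1/2}R\|\,\|J\|\,\|RS_y^{1/2}\|_\HS\,\cH\prec\sqrt\beta\,\Psi^2/\tau$. The second is at most $2\|a\|_2\|b\|_2$, since $|A_{cd}|^2\le A_{cc}A_{dd}$ for $A\ge0$. So (F4) holds, and $\cH^2\prec\alpha$.
\end{proof}

\section{Proving the estimates that use the stability bound}\label{sec:away}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By \eqref{st2} it suffices to show $\Lambda\prec\Phi$. Throughout, $\Phi$ denotes the value at the target point $z$.

\emph{Step 1.} We first treat all $z$, of any modulus, with $\eta\ge N^{-2}$ and $\Phi\le N^{-\gamma}\tau$. If $|z|\ge N$, then $R=\mu(1+m^2+mH)^{-1}$ and $\|H\|\prec\sqrt N$ give $\Lambda\prec N^{-1/2}$. Otherwise we descend vertically from $E+\ii N$ to $z$. The identity $|z-2|+|z+2|=2(|m|+1/|m|)$ shows that $\tau$ is smallest at the lower end. Also $\omega\ge\tau$.

Let $\lambda=N^{\gamma/10}$ and cut the segment into $O(1)$ pieces of length at most $\frac12\log\lambda$. If $\Lambda\prec\Phi$ at the top of a piece, then Lemma~\ref{lem:cont}(a) gives $\Lambda\prec N^{\gamma/2}\Phi$ on it. For $\Phi\le\Psi\le N^{\gamma/2}\Phi$, Lemma~\ref{lem:static} improves $\Lambda\prec\Psi$ to
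\[
\Lambda\prec\Phi+\sqrt{\Psi^3/\tau}+\Psi^2/\omega\lesssim\Phi+N^{-\gamma/4}\Psi .
\]
A bounded number of iterations gives $\Lambda\prec\Phi$ on the piece. Taking $\eta=N^{-2}$ and $3\le|E|\le N$, we also see that $\|H\|\le3$ w.h.p.

\emph{Step 2.} Let $\Phi\le N^{-\gamma}\omega$, and recall that $\omega\le\tau+2\rho$. If $\tau\ge\rho/2$, Step 1 applies. Otherwise $\Phi\le3N^{-\gamma}\rho$, and we follow the ray that ends at $z$. Step 1 covers the times with $\tau_t\ge\rho/2$. The rest of the ray has length $O(\log N)$ by \eqref{length}. On it $\omega\ge\omega(z)/2$, since $|1\pm t'\mu^2|\le2|1\pm t\mu^2|$ for $t\le t'$.

Cut this part into pieces as before. If $\Lambda\prec\Phi$ up to the start of a piece, then Lemma~\ref{lem:cont}(a) gives $\Lambda\prec N^{\gamma/2}\Phi$ up to its end. By \eqref{st1}, \eqref{st2} and \eqref{Hbound}, a bound $\Lambda\prec\Psi$ with $\Phi\le\Psi\le N^{\gamma/2}\Phi$ on this initial part of the ray improves to $\Lambda\prec\Psi^{3/4}\Phi^{1/4}+N^{-c}\Psi$. Iteration gives $\Lambda\prec\Phi$.
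\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Here $\omega\asymp\sqrt{\kappa+\eta}$. Separating the constant mode and using \eqref{gapinv}, we get $\Phi^2\prec1/M+\Im m/(N\eta)$. Fix a small $\eps>0$. If $\Phi\le N^{-\eps}\omega$, the claim follows from Theorem~\ref{thm:main}(ii).

Otherwise $\omega\prec N^{2\eps}\Psi_0$, where $\Psi_0=M^{-1/2}+1/(N\eta)$. In this case $\Psi_0$ exceeds neither of the two claimed errors by more than a factor $O_\prec(N^{2\eps})$. So it suffices to prove $\Lambda\prec\Psi:=N^{3\eps}\Psi_0$. We have $\kappa+\eta\le\Psi^2$ and $1/N\le\eta\Psi_0\le N^{-3\eps}\Psi^3$. At the point $E+\ii\Psi^2$ we therefore have $\omega\asymp\Psi$ and $\Phi^2\prec N^{-3\eps}\Psi^2$, so $\Lambda\prec\Psi$ there.

Descend vertically from this point to $z$ in $O(1)$ pieces, with $\lambda=N^\eps$. On the way $\rho\le|1-m^2|\lesssim\Psi$, so Lemma~\ref{lem:cont}(b) gives $\Lambda\prec\lambda^5\Psi$ on each new piece. Suppose $\Lambda\prec\psi$ with $\Psi\le\psi\le\lambda^5\Psi$. The $y$-th column of $T$ has mean $r_y/N\prec\psi/(N\eta)\le\psi\Psi$. By \eqref{st3} and \eqref{gapinv}, it differs from its mean by $O_\prec(1/M+\psi^3)$. Hence $\Lambda_o\prec\sqrt{\psi\Psi}+\psi^{3/2}$ by \eqref{st1}. Lemma~\ref{lem:FA}, \eqref{det2} and \eqref{det1} give the same bound for $\Lambda$. Iteration yields $\Lambda\prec\Psi$ on the piece.
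\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogap} for $|z|\ge1$]
Here $\omega\asymp\sqrt{\kappa+\eta}$ and $\Phi^2\le2/(M\tau)\lesssim\Im m/(M\eta)$. For $|E|\ge2$ one has $\tau\asymp\sqrt{\kappa+\eta}$, so the last claim of the theorem follows from Theorem~\ref{thm:main}(ii). So does \eqref{classical} when $M\eta\sqrt{\kappa+\eta}\ge N^\eps$.

Otherwise define $\eta_0>\eta$ by $M\eta_0\sqrt{\kappa+\eta_0}=N^\eps$. At $E+\ii\eta_0$ we have $\Le+\Im m\prec N^\eps/(M\eta_0)$. The function $y\Im G_{ii}(E+\ii y)$ is increasing, so it is $O_\prec(N^\eps/M)$ for $y\le\eta_0$. By the Ward identity, $|\partial_yG_{ij}|\prec N^\eps/(My^2)$, and the same holds for $m$. Integration gives $\Le\prec N^\eps/(M\eta)$. Since $\eps$ is arbitrary, \eqref{classical} follows.
\end{proof}

\section{Extending the proof to cover the origin}

From now on the target satisfies $|z|\le1$, and we follow its ray up to the time $t_*=|m(z)|^2\le1-1/N$. Thus $\rho\asymp1$, $\he\asymp\tau$ and $|\Re\mu|\asymp|E|$. The bound $\|u\|_\infty\prec\Psi^2/\omega$ is now too weak, so we transport $u$ itself. By \eqref{GR},
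\begin{equation}\label{Gv}
\cG v=L^+u+\diag(RJ^oR),\qquad L^+_{ab}:=R_{ab}R_{ba}.
\end{equation}
The Schur test gives $\|L\|_p,\|L^+\|_p\le\max_ar_a$ for every $p$. This is $(1+o(1))/\tau$ when $\|v\|_\infty=o(1)$.

We apply Lemma~\ref{lem:flow} to vectors by viewing them as diagonal matrices. By H\"older's inequality, $D_2=(B-b)Y$ is then allowed in (F4) whenever $b$ is a scalar and $\|B\|_{2p}\le b+o(1/\tau)$.

\subsection{General variance matrices}

\begin{lemma}\label{lem:cont2}
Suppose that the part $[t_0,t_1]$ of the ray has length at most $\frac12\log\lambda$, and that $\Lambda\prec\Psi$ at time $t_0$, where $\Psi\ge M^{-1/2}$ and $\lambda^8\Psi\le N^{-c}$. Then $\Lambda\prec\lambda^7\Psi$ on $[t_0,t_1]$.
\end{lemma}

\begin{proof}
Use the first conclusion of Lemma~\ref{lem:cont}, with $\psi=\lambda^5\Psi$. The vector $a=(L+L^{\rm T})S_x$ satisfies $\|a\|_\infty\prec\psi^2$ and $\|a\|_1\prec\lambda/\tau$. By \eqref{Z},
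\begin{equation}\label{du}
|\partial_e^ku_x|\prec\lambda^{k-1}s_e^{k/2}\sum_{c\in e}a_c .
\end{equation}
Also $(RJ^oR)_{cc}\prec\lambda\psi/\tau$. Let $Y=(\tau_t/\tau_{t_0})u$ and $\alpha=\lambda\psi$; note that $\tau_{t_0}/\tau_t\le\lambda$ by \eqref{length}. Then (F1)--(F3) follow from \eqref{du}. If $\|Y\|\le\sqrt\alpha$, then $\|u\|_\infty=o(1)$, so $\|v\|_\infty=o(1)$ w.h.p.\ by \eqref{sce}. Hence (F4) holds with $D_2=(SL^+-1/\tau)Y$. We get $\|u\|_\infty\prec\lambda^2\psi$, and \eqref{sce} gives the claim.
\end{proof}

An \emph{a priori bound} on $[0,t_1]$ is a deterministic nondecreasing function $\Psi_t$ with $\Phi_t\le\Psi_t\le N^{-c}$ and $\Lambda\prec\Psi_t$. The next lemma shows that the errors in the evolution of $u$ are of order $\Psi_t^2$.

\begin{lemma}\label{lem:sharp}
Given an a priori bound, the following hold at time $t$ with $\Psi=\Psi_t$.
\begin{itemize}
\item[(a)] $\|S_x^{1/2}RS_y^{1/2}\|\prec\Psi^2$ and $\|S_x^{1/2}R\|^2\prec\Psi^2/\tau$.
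\item[(b)] $(J^oR)_{ac}\prec\Psi^2(L_{ac}+T_{ac})^{1/2}$.
\item[(c)] If $\Gamma$ is deterministic and $|\Gamma_{ab}|\le s_{ab}$, then the rows and columns of $\Gamma R$ have norm $O_\prec(\Psi/\sqrt\tau)$.
\item[(d)] The vector $u$ satisfies (F1)--(F3) with $\alpha=\Psi^2$, and $\|\cG u-SL^+u\|_\infty\prec\Psi^2/\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $\Lambda\prec\Psi$ at all earlier times.

(a) Suppose that all matrices $Y=S_x^{1/2}RS_y^{1/2}$ satisfy $\|Y\|\prec\zeta$ on $[0,t]$, where $\Psi^2\le\zeta\le\Psi$. This is true for $\zeta=\Psi$. The Ward identity gives $\|S_x^{1/2}R\|^2\prec\zeta/\tau$. Hence the expressions in (F3) and (F4) are $O_\prec(\Psi\zeta/\tau)$, and $\|\partial_e^kY\|\prec M^{-k/2}\Psi^2$. Moreover
\[
\sum_e\partial_e^kY(\partial_e^kY)^*=S_x^{1/2}R\Bigl(\sum_eZRS_yR^*Z^*\Bigr)R^*S_x^{1/2}.
\]
Each summand in the bracket is supported on $e\times e$ and has norm $O_\prec(s_e\Psi^2)$. So the whole expression is $O_\prec(\Psi^2\zeta/\tau)$, and the other order is symmetric. Lemma~\ref{lem:flow} improves $\zeta$ to $\Psi\sqrt\zeta$. Iteration proves (a).

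(b) We have $(J^oR)_{ac}=\sum_{b\ne a}(\E h_{ab}^2)R_{ba}R_{bc}$. By \eqref{res1}, replacing $R_{bc}$ by $R^{(a)}_{bc}$ costs $O_\prec(\Psi^2|R_{ac}|)$. Now insert $R_{ba}=-R_{aa}(R^{(a)}W)_{ba}$. The large deviation bound in the $a$-th column bounds the sum by
\[
\|S_a^{1/2}R^{(a)}S_a^{1/2}\|\Bigl(\sum_bs_{ab}|R_{bc}^{(a)}|^2\Bigr)^{1/2}\prec\Psi^2(T_{ac}+L_{ac})^{1/2},
\]
where we used (a) and \eqref{res1}.

(c) The $a$-th row has norm at most $\|S_a^{1/2}R\|$. For the columns put $A=R^*\Gamma^*\Gamma R$ and $Y=\tau\diag A$. Suppose $\|Y\|\prec\zeta$ on $[0,t]$, where $\Psi^2\le\zeta\le1$; this is true for $\zeta=1$. Then $|A_{ab}|\prec\zeta/\tau$ and $(A^2)_{cc}\le\|A\|A_{cc}\prec\zeta/\tau^3$. We apply Lemma~\ref{lem:flow} with $\alpha=\Psi\sqrt\zeta$. Initially $\|Y\|\le1/M$, and
\[
\cG A=AJR+R^*J^*A+R^*\cS[A]R .
\]
The diagonal entries of the first two terms are $O_\prec(\alpha/\tau^2)$. By (a), $\sum_bs_{ab}|A_{ab}|\le\|S_a^{1/2}R\|A_{aa}^{1/2}\prec\alpha/\tau$. So the off-diagonal part of $\cS[A]$ also contributes $O_\prec(\alpha/\tau^2)$. This gives (F4) with $D_2=(L^{\rm T}S-1/\tau)Y$.

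The derivative $\partial_e^kA_{cc}$ consists of $2\Re(AZR)_{cc}$ and, for $k\ge2$, terms of size $s_e^{k/2}(L_{ac}+L_{bc})\zeta/\tau$. This gives (F1), and it gives (F3) after summing the matrices $Z$ to $J'$. The sum of the squares over $e$ is $O(\sum_a|A_{ca}|^2T_{ac})$ for $k=1$ and $O_\prec(M^{-1}\zeta/\tau^3)$ for $k\ge2$. Both are $O_\prec(\alpha^2/\tau^3)$, which gives (F2). So $\zeta$ improves to $\Psi\sqrt\zeta$, and iteration proves (c).

(d) The drift bound follows from \eqref{Gv} and (b). Condition (F1), and (F2) for $k\ge2$, follow from \eqref{du} with $\lambda=1$. For $k=1$, part (a) gives
\[
\sum_e|\partial_eu_x|^2\lesssim\|RS_xR\|_S^2\le\|RS_x^{1/2}\|_\HS^2\max_a\|S_x^{1/2}RS_a^{1/2}\|^2\prec\Psi^4/\tau .
\]
For $k=3$, the matrix $Z$ in \eqref{Z} is a sum of products $-X_1RX_2RX_3$, where the $X_i$ are the directions of differentiation. Let $Z^0$ be obtained by replacing $R$ by $\mu$. It is deterministic and supported on the entries $(a,b)$ and $(b,a)$. For $k\ge4$ put $Z^0=0$. In both cases
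\begin{equation}\label{third}
\|Z-Z^0\|\prec s_e\Psi^2,\qquad\sum_ec_eZ^0=CM^{-1/2}\Gamma,
\end{equation}
with $\Gamma$ as in (c). Since $(R\Gamma R)_{cc}\prec\Psi/\tau$ by (c), condition (F3) follows.
\end{proof}

Call a positive nonincreasing function $w_t$ on $[0,t_*]$ an \emph{admissible weight} if every a priori bound on an interval $[0,t]$ implies that, at time $t$,
\[
w_t\|u\|_\infty\prec\sup_{t'\le t}w_{t'}\Psi_{t'}^2 .
\]

\begin{lemma}\label{lem:boot}
Let $w$ be admissible and put $\theta_t=w_t^{-1}\sup_{t'\le t}w_{t'}\Phi_{t'}^2$. If $\theta_{t_*}\le N^{-\gamma}$, then $\Lambda\prec\Phi_t+\theta_t$ and $\|u\|_\infty\prec\theta_t$ on $[0,t_*]$.
\end{lemma}

\begin{proof}
The functions $\theta_t$ and $w_t\theta_t$ are nondecreasing, and $\Phi_t^2\le\theta_t$. For $t\le1/2$, Step 1 of Section~\ref{sec:away} gives $\Lambda\prec\Phi_t$. Let $\lambda=N^{\gamma/100}$ and cut the rest of the ray into $O(1)$ pieces of length at most $\frac12\log\lambda$.

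Suppose that the bound on $\Lambda$ holds up to the start of a piece. By Lemma~\ref{lem:cont2}, $\Psi_t=A\Phi_t+A^3\theta_t$ with $A=\lambda^7$ is an a priori bound up to its end. Now let $\Psi_t$ be an a priori bound of this form with any $1\le A\le\lambda^7$. Since $A^4\theta_t\le1$, admissibility gives $\|u\|_\infty\prec A^2\theta_t$. Then \eqref{st1} and \eqref{Hbound} give $\Lambda\prec(A^{-1/4}+N^{-c})\Psi_t$. So $A$ may be replaced by $\max\{A^{11/12},N^{-c/3}A\}$. Iteration proves both claims up to the end of the piece.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogap} for $|z|\le1$]
The weight $w_t=\tau_t$ is admissible. This follows from Lemmas~\ref{lem:flow} and~\ref{lem:sharp}(d), with $Y=\tau u$ and $D_2=(SL^+-1/\tau)Y$. For this weight $\Phi_t^2\le\theta_t\le2/(M\tau_t)$, so Lemma~\ref{lem:boot} gives \eqref{classical}.
\end{proof}

\subsection{Bipartite variance matrices}

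For bipartite $S$ the weight can be replaced by its square root. We begin on the imaginary axis.

\begin{proposition}\label{prop:axis}
If $S$ is bipartite and $\mu=\ii$, then $w_t=\sqrt{\tau_t+\gap}$ is admissible.
\end{proposition}

\begin{proof}
\emph{Symmetries.} Here $R=(W-\ii\tau)^{-1}$ and $R^*=-\sigma R\sigma$. Hence $L$ is symmetric, $L^+_{ab}=-\sigma_a\sigma_bL_{ab}$ and $R_{aa}=\ii\tau r_a$. Put $y_a=-\ii\sigma_av_a=\sigma_a(\tau r_a-1)$, so that $|u_a|=|(Sy)_a|$. Then $L=K+F+\diag(\sigma y)/\tau$, and \eqref{Gv} becomes
\begin{equation}\label{Gy}
\cG y-KSy=FSy+\xi,\qquad\xi_a:=\tau^{-1}\sigma_ay_a(Sy)_a-\ii\sigma_a(RJ^oR)_{aa}.
\end{equation}
The matrix $R\sigma R=-\sigma(W^2+\tau^2)^{-1}$ commutes with $\sigma$. So for every $X$ that anticommutes with $\sigma$,
\begin{equation}\label{odd}
\Tr(\sigma fRXR)=\Tr(XR\sigma[f,R])=\sum_{a,c}(XR)_{ac}\,\sigma_c(f_c-f_a)R_{ca}.
\end{equation}
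By Lemma~\ref{lem:stab}(a), $\Tr\sigma R$ vanishes identically. Hence, for $e=\{a,b\}$,
\begin{equation}\label{shift}
\partial_e^k\Tr(\sigma fR)=\sum_c\sigma_c(f_c-f_a)(RZR)_{cc}=O\bigl(\|Z\|\cD_e(f)\bigr).
\end{equation}
The same lemma shows that $\Pi y=0$, where $\Pi$ is the orthogonal projection onto $\ker(1-S)=\sigma\ker(1+S)$. This projection averages over the components of $S$.

\emph{The observable.} Take an a priori bound on an interval, whose end point we again call $t_*$. With the grid points $t_j$ from the proof of Proposition~\ref{prop:ray}, put
\[
Y=\bigoplus_{j:\ t_j\ge t}w_{t_j}(1-\Pi)U_{t,t_j}Sy,\qquad\alpha=\sup_{t\le t_*}w_t\Psi_t^2 .
\]
Since $Y=0$ at time $0$ and $Y=w_{t_*}Sy$ at time $t_*$, it suffices to check (F1)--(F4). By \eqref{Kid} and \eqref{Gy}, $\cG Y$ is obtained from $Y$ by replacing $y$ with $FSy+\xi$.

Fix $t$ and $j$, and write $\Psi=\Psi_t$. Define $t'\in[t,t_j]$ by $\tau_{t'}=\min\{\tau,\tau_{t_j}+\gap\}$, and put $\ell=\sqrt{\tau/\tau_{t'}}$. Then $w_{t_j}\ell\le w_t$, so $w_{t_j}\ell\Psi^2\le\alpha$. Factor
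\[
(1-\Pi)U_{t,t_j}=Q\,U_{t,t'},\qquad Q=(1-\Pi)U_{t',t_j}.
\]
The spectrum of $S$ is symmetric, so its gap below $1$ equals $\gap$. Since $t_j-t'\le\gap$, \eqref{gapinv} gives $\|Q\|_\infty\lesssim\log N$. As $Q$ is symmetric, the same bound holds in every $\ell^p$. Up to logarithms we may therefore ignore $Q$ and study $\ip fy=-\ii\Tr(\sigma fR)+\text{const}$, where $f$ is a column of $U_{t,t'}S$:
\[
f=S_x+f',\qquad f'=(t'-t)\Theta_{t'}S_x\ge0 .
\]

\emph{Gradient bounds.} We have $\|f'\|_1\le\ell^2$, $\|f'\|_\infty\le\tau\Phi_{t'}^2$, $\|(1-t'S)f'\|_1\le\tau$ and $\|(1-S)f'\|_1\le2\tau$. By \eqref{op},
\begin{equation}\label{Ef}
\cE(f')\prec\Phi_{t'}^2\le\ell^2\Psi^2 .
\end{equation}
Put $q_a=(f'_a+1/N)^{1/2}$. The inequality $4(\sqrt x-\sqrt{x'})^2\le(x-x')\log(x/x')$ gives
\[
\ip q{(1-S)q}\le\ip{\log(1+Nf')}{(1-S)f'}\lesssim\tau\log N .
\]
Together with $\|q\|_2^2\le2\ell^2$ and \eqref{op}, this yields $\cE(q)\prec1/\tau$. The vector $q=S_x^{1/2}$ satisfies the same bounds on $\|q\|_2$ and $\cE(q)$. Writing $q_a^2-q_c^2=(q_a-q_c)(q_a+q_c)$ for both vectors, we obtain from Cauchy--Schwarz
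\begin{equation}\label{l1}
\sum_{a,c}\Bigl(L_{ac}+\frac{s_{ac}}\tau\Bigr)|f_a-f_c|\prec\frac\ell\tau,\qquad
\sum_{a,c}|(\Gamma R)_{ac}R_{ca}|\,|f_a-f_c|\prec\frac{\ell\Psi}\tau .
\end{equation}
The second bound uses Lemma~\ref{lem:sharp}(c). By the triangle inequality, the first implies that $\sum T_{ac}|f_a-f_c|$ and $\sum_es_e\cD_e(f)$ are also $O_\prec(\ell/\tau)$.

\emph{Conditions (F1)--(F3).} We have $|\partial_e^k\ip fy|\prec M^{-k/2}\|Lf\|_\infty\prec M^{-k/2}(\Psi^2+\Phi_{t'}^2)$. This gives (F1), because $w_{t_j}\Phi_{t'}^2\le\alpha$.

For (F2), the part $S_x$ of $f$ contributes $O_\prec(\Psi^4/\tau)$ by Lemma~\ref{lem:sharp}(d). For the part $f'$ and $k=1$, we use \eqref{odd}, the first inequality of \eqref{Snorm}, and Lemma~\ref{lem:sharp}(a). For $k\ge2$ we use \eqref{shift} and \eqref{De}. In both cases, by \eqref{Ef},
\[
\sum_e|\partial_e^k\ip{f'}y|^2\prec\Psi^2\cE(f')/\tau\prec\ell^2\Psi^4/\tau .
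\]

For (F3), split $Z$ in \eqref{shift} according to \eqref{third}. The part $Z-Z^0$ contributes $O_\prec(\Psi^2\sum s_e\cD_e(f))$. The part $Z^0$ anticommutes with $\sigma$, so \eqref{odd} and the second bound in \eqref{l1} apply to it. The total is $O_\prec(\ell\Psi^2/\tau)$.

\emph{Condition (F4).} The first part of $\ip f\xi$ equals
\[
\frac1{2\tau}\sum_{a,b}s_{ab}\sigma_a(f_a-f_b)y_ay_b\prec\frac{\ell\Psi^2}\tau .
\]
The second part obeys the same bound, by \eqref{odd} with $X=J^o$, Lemma~\ref{lem:sharp}(b) and \eqref{l1}. So the contribution of $\xi$ can be taken as $D_1$.

It remains to treat the contribution $D_2$ of $FSy$. By \eqref{l1}, $\|\Delta f\|_1\prec\ell/\tau$. Also $\|(1/\tau-K)S_x\|_1\le2/\tau$, and $\|(1/\tau-K)f'\|_1\le2/\tau$ by \eqref{Kid}. Since $F$ is symmetric, these bounds and \eqref{op} give
\[
\|U_{t,t'}SF\|_\infty\prec\ell/\tau,\qquad\|U_{t,t'}SF\|_2\prec N^{-c}\ell/\tau .
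\]
By the Riesz--Thorin theorem, $\|U_{t,t'}SF\|_{2p}\prec N^{-c/p}\ell/\tau$. For the first grid point $t_l\ge t$, the matrix $U_{t,t_l}^{-1}=1-(t_l-t)\Theta_t$ has norm at most $2$ on $\ell^{2p}$, and $w_{t_l}\asymp w_t$. Thus $w_t\|Sy\|_{2p}\lesssim\|Y\|_{2p}$, where $Y$ is read as a vector. It follows that $\|D_2\|_{2p}\prec N^{-c/p}\tau^{-1}\|Y\|_{2p}$. For each fixed $p$ this gives (F4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $\varkappa=|\Re\mu|$ and $w_t=\sqrt{\tau_t+\varkappa+\gap}$, so that $\theta_{t_*}\asymp\vartheta$. It suffices to prove the conclusion of Lemma~\ref{lem:boot} at time $t_*$. The bound on the trace then follows by averaging the first estimate of \eqref{st2}.

For $E=0$ the conclusion follows from Proposition~\ref{prop:axis}. Fix a small $\eps>0$. For $|E|\ge N^{-\eps}$, Theorem~\ref{thm:main}(ii) gives it up to a factor $N^\eps$. So let $0<|E|<N^{-\eps}$, and define $t_0$ by $\tau_{t_0}=\max\{\tau_{t_*},\varkappa\log N\}$.

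\emph{Times up to $t_0$.} Times $t\le1/2$ are covered by Step 1 of Section~\ref{sec:away} and \eqref{st2}. Let $1/2\le t\le t_0$. On the disc $|m-\ii\sqrt t|\le\tau_t/10$, consider the functions
\[
G_{ab}/m-\delta_{ab},\qquad S\diag(G/m)-1,\qquad(G_{ab}G_{ba}/m^2)_{a,b}-(1-m^2S)^{-1}.
\]
They are analytic in $m$ and bounded by $N^C$. On the vertical diameter the last one equals $\sigma(L-K)\sigma$. There all three are controlled by the case $E=0$ and by \eqref{op}. The control parameters on the diameter are $O(\Phi_t)$ and $O(\theta_t)$, because $\varkappa\le\tau_t$ and $\phi(x/2)\le2\phi(x)$.

The point $\sqrt t\,\mu$ lies within $O(\tau_t/\log N)$ of the centre. Seen from this point, the circular arc of its half disc has harmonic measure $O(1/\log N)$. By the two constants theorem, the bounds on the diameter hold at $\sqrt t\,\mu$ up to a factor $N^{O(1/\log N)}=O(1)$. Thus, with $K^+=\mu^2(1-t\mu^2S)^{-1}$,
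\begin{equation}\label{cone}
\Lambda\prec\Phi_t+\theta_t,\qquad\|u\|_\infty\prec\theta_t,\qquad\|L^+-K^+\|\prec N^{-c}/\tau .
\end{equation}
If $t_0=t_*$ we are done. Otherwise $\tau_{t_0}=\varkappa\log N\le N^{-\eps/2}$, and we show that $w$ is admissible. Take an a priori bound on $[0,t_1]$ with $t_1>t_0$, and put $\Psi=\Psi_{t_1}$.

\emph{The matrix $L^+$ after $t_0$.} We have $\|K^+\|\lesssim1/(\tau+\varkappa)$. So $b_t:=\exp(-2\int_{t_0}^t\|K^+\|)$ is at least $(\log N)^{-C}$. We apply Lemma~\ref{lem:flow} on $[t_0,t_1]$ to
\[
Y=\tau b_t(L^+-K^+),\qquad\alpha=N^{-c}+\sqrt{\Psi+\tau_{t_0}} .
\]
Let $f,g$ be complex unit vectors. Then $g^{\rm T}L^+f=\Tr(gRfR)$, $\|Rf\|_\HS^2\prec1/\tau$ and $\|RfR\|_\HS^2\prec\tau^{-3}$. We have
\[
\cG\Tr(gRfR)=\Tr(RgRJRf)+\Tr(RfRJRg)+\Tr(RgR\,\cS[RfR]).
\]
By these bounds and \eqref{Snorm}, this equals $g^{\rm T}L^+SL^+f+O_\prec(\Psi/\tau^2)$. Since $\partial_tK^+=K^+SK^+$, condition (F4) holds with
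\[
D_2=K^+SY+YSK^+-(2\|K^+\|+1/\tau)Y .
\]
The quadratic term $YSY/(\tau b_t)$ is part of $D_1$.

Put $f_e=\sum_{c\in e}((L+L^{\rm T})|f|)_c$. Then $|(RfR)_{cd}|\le f_e$ for $c,d\in e$, and $\sum_es_ef_e^2\prec\tau^{-2}$. In (F3), the terms where only one resolvent is differentiated are treated as above, with $J'$ in place of $J$. The others are $O_\prec(\sum s_e^{3/2}f_eg_e)$. For (F2), note that $(L^+f)_x=(RfR)_{xx}$. Its derivative $\partial_e^k$ is $O_\prec(\sqrt{s_e}f_e)$ for $x\in e$. For $x\notin e$ it is
\[
O_\prec\Bigl(\sqrt{s_e}\,\Psi\sum_{c\in e}\bigl(|(RfR)_{cx}|+|(RfR)_{xc}|+f_e|R_{cx}|\bigr)\Bigr).
\]
Hence $\sum_e\|\partial_e^kL^+f\|_2^2\prec(\tau+\Psi^2)/\tau^3$. This gives (F2), as $L^+$ is symmetric. Condition (F1) follows as in \eqref{dc}. All these estimates hold simultaneously for all $f,g$, because they use only the bound on $\Lambda$. We conclude that
\[
\|L^+\|\le C/(\tau+\varkappa)+N^{-c}/\tau\qquad\text{w.h.p.\ on }[t_0,t_1].
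\]

\emph{The vector $u$ after $t_0$.} For $\tau\le\varkappa/\log N$ the last bound is $o(1/\tau)$. Interpolation with $\|L^+\|_\infty\le2/\tau$ gives $\|L^+\|_{2p}=o(1/\tau)$ for each fixed $p$. Apply Lemma~\ref{lem:flow} on $[t_0,t_1]$ to
\[
Y=\tau_{t_0}^{-1}\max\{\tau,\varkappa/\log N\}\,u,\qquad\alpha=\theta_{t_0}+\Psi^2 .
\]
Its hypotheses follow from \eqref{cone} and Lemma~\ref{lem:sharp}(d). Here $D_2=(SL^+-1/\tau)Y$ as long as $\tau>\varkappa/\log N$, and $D_2=SL^+Y$ afterwards. The prefactor of $u$ is at least $(\log N)^{-2}$. So $\|u\|_\infty\prec\theta_{t_0}+\Psi_{t_1}^2$ at time $t_1$. Together with \eqref{cone}, this shows that $w$ is admissible, and Lemma~\ref{lem:boot} completes the proof.
\end{proof}

\end{document}
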